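# Cooperative Formation Learning under Unknown Inertia: Periodic Linear Sharing Protocols Must Conserve Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Vehicles that learn their common dynamics in formation exchange neural network weights. If their inertia is unknown, no feedback gain can be tuned against it. We determine what the exchange must then satisfy, assuming that all vehicles know the leader's trajectory. We consider finite-dimensional linear protocols that are driven by the usual gradient terms, reach agreement exponentially, and give each vehicle a positive *influence* on the agreed weights. Suppose that such a protocol is periodic, that the vehicles do not rotate, and that one influence grows, at some instant, at a relative rate above twice the ratio of damping to inertia. For every nondegenerate Gaussian network that represents the dynamics, we construct a periodic mission on which tracking fails from almost every initial state, although each vehicle alone would track and learn exactly. For averaging protocols with a sufficient position gain, this threshold is exact. Hence a periodic averaging protocol works for every inertia if and only if all influences are constant. For the standard consensus law, this means that all the graphs share a positive left null vector, and no dwell time can replace that condition. A push-sum protocol works for every inertia on every uniformly strongly connected schedule. Finally, on fixed directed graphs we obtain error bounds independent of the team size, for every inertia and all positive gains.

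## I. Introduction

Teams of airships, surface craft and underwater vehicles often have to hold a formation without a model of their dynamics. Even the inertia may be unknown, since it includes payload and added mass. Identical vehicles in different places see different parts of the same dynamics, so it is natural for them to pool what they learn. The aim is for each vehicle to acquire the knowledge needed at every position of the formation.

Deterministic learning [2] identifies dynamics along a recurrent trajectory with a radial basis function neural network (RBF NN). Its cooperative version adds a consensus term to the weight update [3, 4], and Yuan, He and Wang applied it to formations with known inertia [5]. Norouzi, Zhou and Yuan [1] posed the problem under complete uncertainty, inertia included. They give ultimate bounds on a fixed undirected graph for sufficiently large gains, and these bounds are sums over the team.

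Actual links are directed and change with time. The closest convergence results known to us [3, 6] allow switching but require undirected links. Directed graphs have been treated for gradient estimators with no vehicle in the loop [7]. There are also warnings from neighboring problems. Simulations in [8] show passive oscillators failing to synchronize over a switching directed graph, and discrete-time consensus estimators can be unstable when all individual estimators are stable [9]. These works leave a basic question unanswered: *which ways of sharing knowledge are safe when nothing is known about the inertia?*

In this paper, we show that the answer is governed by the influence $\rho_j(t)$, which is the change in the finally agreed weights caused by a unit correction made by vehicle $j$ at time $t$. A heavy vehicle can store energy in its tracking error while its influence is small and return it to the weights when its influence is large. We prove three results, with the leader known to all vehicles. In the first two, the network represents the dynamics exactly, and the negative statements concern non-rotating vehicles.

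(i) **A threshold for each protocol.** Every periodic linear protocol in the class of Section II.D must satisfy $\dot\rho_jM\preceq2\rho_jH_{2,j}$, where $M$ is the inertia and $H_{2,j}$ the damping gain. Otherwise some mission fails from almost every initial state. For averaging protocols the condition is also sufficient, provided the position gain meets a bound that does not involve $M$.

(ii) **A characterization under unknown inertia.** A periodic averaging protocol works for every $M$ exactly when its influences are constant. For the standard law on periodic schedules, a weighted balance condition is therefore necessary. Push-sum provides constant influences without balance or periodicity.

(iii) **Independence of team size.** On any fixed directed graph, with bounded approximation error, each vehicle obeys a bound that depends on the graph only through its largest in-degree.

Several tools are borrowed. The inertia regressor is that of Slotine and Li [10], and weighting a Lyapunov function by absolute probabilities follows [11]. The sufficient condition is a relative of the logarithmic variation criterion of Freedman and Zames [12]. Lemma 2 is a network version of the slow-adaptation analysis of Riedle and Kokotović [13]. The measure-zero step is the usual invariant-cone argument [14], and push-sum comes from [15, 16]. The main new step is the converse in (i), where the protocol, network and gains are given and only the leader and the constant formation offsets may be chosen.

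## II. Methodology

### A. Notation and Graph Theory

We write $\mathbf 1$ for the vector of ones, $\operatorname{col}\{\cdot\}$ for vertical stacking, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The symbols $\succ,\succeq$ denote the order of symmetric matrices, and $\overline\lambda,\underline\lambda$ their extreme eigenvalues. A *piecewise smooth* function has finitely many pieces on each bounded interval, each smooth up to its endpoints.

A *schedule* is a bounded, piecewise smooth matrix $\mathcal A(t)=[a_{kl}(t)]\ge0$ with zero diagonal, where $a_{kl}>0$ means that node $k$ listens to node $l$. Its Laplacian is $\mathcal L=\operatorname{diag}(\mathcal A\mathbf 1)-\mathcal A$. It is *uniformly strongly connected* if there are $T_0,a_*>0$ such that, for every $s$, the edges with $\int_s^{s+T_0}a_{kl}\,dt\ge a_*$ form a strongly connected graph. The following facts are standard (compare [17]).

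**Lemma 1:** Let $X(t)$ be bounded and piecewise smooth, with the off-diagonal entries of a uniformly strongly connected schedule, and let $\Psi$ be the transition matrix of $\dot v=Xv$. There are $T_1,\alpha>0$ such that every entry of $\Psi(s+T_1,s)$ is at least $\alpha$, for all $s$. If $X=-\mathcal L$, there are vectors $\pi(s)\ge\alpha\mathbf 1$ and constants $C,c>0$ with

$$\|\Psi(t,s)-\mathbf 1\pi(s)^T\|\le Ce^{-c(t-s)},\qquad t\ge s\ge0. \tag{1}$$

*Proof.* Choose $c'$ with $X+c'I\ge\mathcal A$ entrywise. The Peano–Baker series gives $\Psi(s+T_0,s)\ge e^{-c'T_0}(I+\int_s^{s+T_0}\mathcal A\,dt)$. Each such factor enlarges the set of nodes reached from a given node until all are reached, which proves the first claim. If $X=-\mathcal L$, then $\Psi$ is row stochastic. The range of each column is then a nested family of intervals whose length contracts by a factor $1-\alpha$ every $T_1$ time units. ∎

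### B. Radial Basis Function Neural Networks (RBF NNs)

The network is $W^TS(x)$, where $x\in\mathbb R^{2n}$, $W\in\mathbb R^{K\times n}$, and $S$ has entries $s_k(x)=\exp(-\|x-\xi_k\|^2/\varsigma^2)$. We assume that it is *nondegenerate*: the centers $\xi_k$ are distinct and do not all lie on one hyperplane. Every grid with at least two points per axis qualifies. Up to a common nonvanishing factor, the $s_k$ are multiples of distinct exponentials, so they are linearly independent on every open set.

### C. Problem Statement

Consider $N\ge2$ vehicles with the dynamics used in [1]:

$$\dot p_j=J(p_j)\nu_j,\qquad M\dot\nu_j+F(x_j)=\tau_j,\qquad x_j=\operatorname{col}\{p_j,\nu_j\}\in\mathbb R^{2n}. \tag{2}$$

Here $J$ is a known $C^2$ orthogonal matrix, and the vehicles are *non-rotating* if $J\equiv I$. The inertia $M\succ0$ and the force $F$, which collects the Coriolis, drag and gravity terms, are unknown.

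A *mission* consists of constant offsets $p_j^*$ and a leader trajectory $p_0$ such that $p_0,\dot p_0,\ddot p_0$ are bounded and uniformly continuous. Vehicle $j$ must follow $p_0+p_j^*$. Every such $p_0$ is generated by the leader model of [1] with $B_0=I$ and a bounded input. The mission is *recurrent* if $(p_0,\dot p_0,\ddot p_0)$ returns, with bounded gaps, to every neighborhood of each of its values.

**Assumption 1:** $F=W^{*T}S+\epsilon$, where $\epsilon$ is $C^1$ and $\|\epsilon\|\le\epsilon^*$.

**Assumption 2:** Every vehicle knows $p_0,\dot p_0$ and $\ddot p_0$.

Assumption 2 replaces the leader estimator of [1] by a perfect one, so the failures found below are caused by weight sharing alone.

### D. Distributed Adaptive Control

#### 1. First Layer: Formation Tracking

Fix gains $H_{1,j},H_{2,j}\succ0$ and define

$$z_{1,j}=p_j-p_0-p_j^*,\qquad \beta_j=J^T(p_j)(\dot p_0-H_{1,j}z_{1,j}),\qquad z_{2,j}=\nu_j-\beta_j .$$

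In [1], the term $M\dot\beta_j$ is absorbed into a function of $x_j$. Since it depends on $\ddot p_0$, this is not possible for general missions. We therefore enlarge the regressor:

$$\psi_j=\operatorname{col}\{\dot\beta_j,S(x_j)\},\qquad \Theta=\operatorname{col}\{M,W^*\},\qquad \tau_j=\hat\Theta_j^T\psi_j-H_{2,j}z_{2,j}-J^T(p_j)z_{1,j}. \tag{3}$$

The regressor is a continuous function of $(z_{1,j},z_{2,j},p_0,\dot p_0,\ddot p_0)$, so the vehicle's acceleration is not needed. Let $z$ collect all tracking errors, and let $\psi_j^0(t)$ be the value of $\psi_j$ at $z=0$. With $\tilde\Theta_j=\hat\Theta_j-\Theta$,

$$\dot z_{1,j}=-H_{1,j}z_{1,j}+Jz_{2,j},\qquad M\dot z_{2,j}=-J^Tz_{1,j}-H_{2,j}z_{2,j}+\tilde\Theta_j^T\psi_j-\epsilon(x_j). \tag{4}$$

#### 2. Second Layer: Knowledge Sharing

A *linear protocol* has $m\ge N$ registers $\hat\Theta_k$. The first $N$ are used in (3), and the others are auxiliary memory, such as filter states or relay copies. They evolve by

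$$\dot{\hat\Theta}_k=-\sum_{j=1}^N\Gamma_{kj}(t)\,\psi_jz_{2,j}^T-\sum_{l=1}^mL_{kl}(t)\,\hat\Theta_l-\sigma\hat\Theta_k . \tag{5}$$

Here $\sigma\ge0$, the matrices $L$ and $\Gamma$ are bounded and piecewise smooth, $\Gamma$ is continuous, and $L\mathbf 1=0$. Their entries may have either sign. We call $\sigma=0$, $\epsilon\equiv0$ the *nominal case*.

**Assumption 3:** The transition matrix of $\dot v=-Lv$ satisfies (1) for some $\pi(s)$, and the *influences* $\rho_j=\sum_k\pi_k\Gamma_{kj}$ are bounded below by a positive constant.

It follows from (1) that $\pi$ is bounded, $\pi^T\mathbf 1=1$, and $\pi(s)^T=\pi(t)^T\Psi(t,s)$. Hence

$$\dot\pi^T=\pi^TL. \tag{6}$$

If $L$ and $\Gamma$ are $T$-periodic, so are $\pi$ and $\rho_j$. Define the *influence growth rate*

$$\mu_j=\sup_t\ \dot\rho_j(t)/\rho_j(t)\ \ge0,$$

where the supremum excludes the switching instants.

An *averaging protocol* is one in which $L$ is the Laplacian of a uniformly strongly connected schedule, $\Gamma_{kj}=0$ for $k\ne j$, and $\inf_t\Gamma_{jj}>0$. It satisfies Assumption 3 by Lemma 1. The *standard law* of [1] has $m=N$, $\Gamma=\gamma_1I$ and $L=\gamma_2\mathcal L$, with $\gamma_1,\gamma_2>0$.

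We call a protocol *reliable at $M$* if, in the nominal case, the following hold for every $W^*$, mission and initial state:

- **(R1)** The solution exists for all time and is bounded.
- **(R2)** $z(t)\to0$.
- **(R3)** If the mission is recurrent, then $\sup_{s\ge0}\|\tilde\Theta_i(t)^T\psi_j^0(s)\|\to0$ for all vehicles $i,j$.

Since $\Theta^T\psi_j^0(s)$ is the force required at position $j$ at time $s$, (R3) says that every vehicle learns the feedforward for every position.

**Theorem 1:** Consider (2), (3) and (5) under Assumptions 1–3.

*i)* **Convergence:** An averaging protocol, periodic or not, is reliable at $M$ if $2H_{1,j}\succ\mu_jI$ and

$$\mu_jM\preceq2H_{2,j} \tag{7}$$

for all $j$.

*ii)* **Failure:** Let $J\equiv I$, let (5) be any $T$-periodic linear protocol, and suppose that (7) fails for some vehicle. For every $W^*$, there are a smooth $T$-periodic mission with distinct offsets and a number $\delta>0$ with the following property. Whenever $\sigma$, $\sup\|\epsilon\|$ and $\sup\|D\epsilon\|$ are at most $\delta$, the initial states (of the vehicles and registers) whose solutions exist for all time and satisfy

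$$\limsup_{t\to\infty}\|z(t)\|<\delta$$

form a set of Lebesgue measure zero. On the same mission, in the nominal case, vehicles that share nothing ($m=N$, $L=0$, $\Gamma=\gamma_1I$) achieve $z\to0$ and $\hat\Theta_j\to\Theta$ from every initial state.

**Corollary 1:** Let $J\equiv I$ and fix arbitrary positive gains.

*i)* A periodic linear protocol satisfying Assumption 3 is reliable at every $M$ only if all influences are constant. An averaging protocol with constant influences is reliable at every $M$.

*ii)* On a periodic, uniformly strongly connected schedule, the standard law is reliable at every $M$ if and only if some constant positive vector $\bar\pi$ satisfies $\bar\pi^T\mathcal L(t)=0$ for almost every $t$.

*iii)* Take two strongly connected graphs whose Laplacians have different left null spaces. There is an $M$ at which the standard law is reliable on each graph, but on no periodic alternation between them, whatever the dwell times.

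*iv)* On every uniformly strongly connected schedule, the following push-sum protocol is reliable at every $M$, also for general $J$:

$$\begin{aligned}
\dot y_i&=\gamma_2\sum_j(a_{ij}y_j-a_{ji}y_i),\qquad y_i(0)=1,\\
y_i\dot{\hat\Theta}_i&=-\gamma_1\psi_iz_{2,i}^T-\gamma_2\sum_ja_{ij}y_j(\hat\Theta_i-\hat\Theta_j).
\end{aligned} \tag{8}$$

Protocol (8) transmits one extra scalar and requires each vehicle to know its current out-degree.

**Theorem 2 (Scalability):** Under Assumptions 1 and 2, use the standard law on any fixed directed graph, connected or not, with $\sum_la_{jl}\le d$ for all $j$. Let $\kappa>0$ satisfy $\kappa I\preceq2H_{1,j}$ and $\kappa M\preceq H_{2,j}$ for all $j$. Put

$$V_j=\tfrac12\|z_{1,j}\|^2+\tfrac12z_{2,j}^TMz_{2,j}+\frac{\|\tilde\Theta_j\|^2}{2\gamma_1},\qquad \Lambda=\max\Big\{1,\frac{\gamma_2d}{\kappa}\Big\},\qquad \Delta=\frac{\epsilon^{*2}}{2\min_j\underline\lambda(H_{2,j})}+\frac{\sigma\|\Theta\|^2}{2\gamma_1},$$

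and $V^0=\max_jV_j(0)$. In the nominal case, $V_j(t)\le\Lambda V^0$ on every mission. If $\sigma>0$, then

$$V_j(t)\le\Lambda V^0+\Big(\frac\Lambda\sigma+\frac1\kappa\Big)\Delta,\qquad \limsup_{t\to\infty}V_j(t)\le\Big(\frac\Lambda\sigma+\frac1\kappa\Big)\Delta .$$

## III. Results

We first prove the statements in order, and then compute the threshold in an example.

### A. Theoretical Analysis

#### 1. Proof of Convergence

Let $U_j=\frac12\|z_{1,j}\|^2+\frac12z_{2,j}^TMz_{2,j}$ and $Y_k=\frac12\|\tilde\Theta_k\|^2$. The off-diagonal entries of $L$ are nonpositive, and $\operatorname{tr}[\tilde\Theta_k^T(\tilde\Theta_l-\tilde\Theta_k)]\le Y_l-Y_k$. Therefore (4) and (5) give

$$\begin{aligned}
\dot U_j&=-z_{1,j}^TH_{1,j}z_{1,j}-z_{2,j}^TH_{2,j}z_{2,j}+z_{2,j}^T(\tilde\Theta_j^T\psi_j-\epsilon),\\
\dot Y_k&\le-\Gamma_{kk}z_{2,k}^T\tilde\Theta_k^T\psi_k-(LY)_k-\sigma Y_k+\tfrac\sigma2\|\Theta\|^2,
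\end{aligned} \tag{9}$$

where the term with $\Gamma_{kk}$ is absent for $k>N$.

In the nominal case, take $V=\sum_j\rho_jU_j+\pi^TY$. The cross terms cancel because $\rho_j=\pi_j\Gamma_{jj}$, and the terms in $Y$ cancel by (6). Thus

$$\dot V\le-\tfrac12\sum_j\rho_j\Big[z_{1,j}^T(2H_{1,j}-\mu_jI)z_{1,j}+z_{2,j}^T(2H_{2,j}-\mu_jM)z_{2,j}\Big].$$

All $\pi_k$ and $\rho_j$ are bounded away from zero, so (R1) holds and $z_{1,j}\in L^2$. By (4), $\dot z_{1,j}$ and $\ddot z_{1,j}$ are bounded. Barbalat's lemma gives $z_{1,j}\to0$ and then $\dot z_{1,j}\to0$. Hence $z_{2,j}\to0$, which proves (R2).

The input of (5) now tends to zero. By (1) and variation of constants, $\hat\Theta_k-\hat\Theta_l\to0$, and so $\dot{\hat\Theta}_k\to0$. Also, $\dot z_{2,j}$ is uniformly continuous by (4), so it tends to zero. Consequently $\tilde\Theta_j(t)^T\psi_j^0(t)\to0$.

Suppose the mission is recurrent, and fix $s$ and $r>0$. There is $T'$ such that every interval $[t,t+T']$ contains a time $t'$ with $\|\psi_j^0(t')-\psi_j^0(s)\|\le r$. Since $\tilde\Theta_i(t)-\tilde\Theta_j(t')\to0$,

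$$\limsup_{t\to\infty}\|\tilde\Theta_i(t)^T\psi_j^0(s)\|\le r\sup_t\|\tilde\Theta_j(t)\|.$$

As $r$ is arbitrary, the limit is zero. The vectors $\psi_j^0(s)$ are bounded and lie in the span of finitely many of them, so the convergence is uniform in $s$. This proves (R3). The argument also applies to a single vehicle with $L=0$. ∎

#### 2. Proof of Failure

Throughout, $J\equiv I$ and "periodic" means $T$-periodic. Let $i$ be a vehicle that violates (7). There are a vector $v_*$ and a closed interval $\mathcal I\subset(0,T)$ of positive length, on which the protocol is smooth, such that

$$v_*^T(2\rho_iH_{2,i}-\dot\rho_iM)v_*<0\quad\text{on }\mathcal I. \tag{10}$$

For periodic regressors $\varphi=(\varphi_j)$ of any common dimension, let $\Sigma(\varphi)$ be the linear system in $(z,\tilde\Theta)$ obtained from the nominal equations (4) and (5) by replacing $\psi_j$ with $\varphi_j(t)$. The linearization of the nominal closed loop at zero error is $\Sigma(\psi^0)$. Steps 1–4 construct a mission for which it is unstable, and Step 5 returns to the nonlinear system.

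We use Hurwitz's theorem: if entire functions converge locally uniformly to a function that is not identically zero, then each zero of the limit is a limit of their zeros.

**Lemma 2:** Consider

$$\dot q=A(t,\eta)q+\eta\sum_{j}B_j\Phi_j(t,\eta)^Tw_j,\qquad \dot w_k=-\eta\sum_j\Gamma_{kj}\Phi_j(t,\eta)C_jq-\sum_lL_{kl}w_l, \tag{11}$$

where $B_j,C_j$ are constant, and $A,\Phi_j$ are periodic, piecewise continuous in $t$, and continuous in $\eta$ uniformly in $t$. Suppose that $\dot q=A(t,0)q$ has no nonzero periodic solution. For a constant vector $\theta$, let $q_\theta$ be the periodic solution of $\dot q=A(t,0)q+\sum_jB_j\Phi_j(t,0)^T\theta$. Define the matrix $R$ by

$$R\theta=\int_0^T\sum_j\rho_j\Phi_j(t,0)C_jq_\theta\,dt .$$

Then the following hold for all small $\eta>0$:

(a) If $R$ is nonsingular, (11) has no nonzero periodic solution.

(b) If $R$ has an eigenvalue with negative real part, (11) has a Floquet multiplier of modulus greater than one.

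*Proof.* For $\lambda\in\mathbb C$, substitute $q=\eta e^{\eta^2\lambda t}\bar q$ and $w_k=e^{\eta^2\lambda t}(\theta+\eta^2v_k)$, with $\theta$ constant and $\sum_k\pi_k(0)v_k(0)=0$. For $\eta>0$, this parametrizes the complex initial states bijectively. The equations become

$$\begin{aligned}
\dot{\bar q}&=(A-\eta^2\lambda I)\bar q+\sum_jB_j\Phi_j^T(\theta+\eta^2v_j),\\
\dot v_k&=-\lambda(\theta+\eta^2v_k)-\sum_j\Gamma_{kj}\Phi_jC_j\bar q-\sum_lL_{kl}v_l,
\end{aligned}$$

and they make sense at $\eta=0$. Let $D(\lambda,\eta)$ be the determinant, in fixed bases, of the square linear map

$$(\theta,\bar q(0),v(0))\mapsto(\bar q(T)-\bar q(0),\ v(T)-v(0)).$$

It is entire in $\lambda$ and jointly continuous. For $\eta>0$, it vanishes exactly when $e^{\eta^2\lambda T}$ is a multiplier.

By (1), the periodic solutions of $\dot v=-Lv$ are the constant multiples of $\mathbf 1$. By (6) and the Fredholm alternative, $\dot v=-Lv+f$ has a periodic solution exactly when $\int_0^T\pi^Tf\,dt=0$. At $\eta=0$, a null vector must therefore have $\bar q=q_\theta$ and $(\lambda TI+R)\theta=0$. Each such $\theta$ determines $v$ uniquely, and $\theta=0$ gives the zero vector. So $D(\lambda,0)=0$ exactly when $-\lambda T$ is an eigenvalue of $R$. Continuity at $\lambda=0$ gives (a), and Hurwitz's theorem gives (b). ∎

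Below, $B_j$ inserts a force into the equation for $M\dot z_{2,j}$, and $C_j$ reads $z_{2,j}$.

**Step 1: A limiting formation.** We first place vehicle $i$ at infinity, where $S=0$, and all the others at one offset $p_*$. Put $E_i=0$ and $E_j=1$ for $j\ne i$.

Consider $\Sigma(\eta E)$, whose regressors are the constant scalars $\eta E_j$. It has the form (11) with $q=z$ and $\Phi_j=E_jI$. The unforced $z$ system is asymptotically stable by (9), and solving for its steady state gives

$$R=\sum_{j\ne i}\Big(\int_0^T\rho_j\,dt\Big)(H_{2,j}+H_{1,j}^{-1})^{-1}\succ0 .$$

By Lemma 2(a), $\Sigma(\eta E)$ has no nonzero periodic solution for small $\eta>0$. Its monodromy matrix is entire in $\eta$, so the same holds for all $\eta$ outside a discrete set. Since $\|S(p,0)\|$ is continuous, positive and nonconstant, we can fix $p_*$ with $\bar s=\|S(p_*,0)\|$ outside that set. From now on, $A(t)$ denotes the system matrix of $\Sigma(\bar sE)$.

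**Step 2: A vibrating leader.** Fix a nonzero smooth function $\chi$ supported in $\mathcal I$. For a frequency $\omega$, define on $[0,T]$, and extend periodically,

$$u_k=\omega^{-k}\frac{d^k}{dt^k}\big(\chi(t)\cos\omega t\big).$$

Then

$$\dot u_k=\omega u_{k+1},\qquad u_1=-\chi\sin\omega t+O(\omega^{-1}),\qquad u_{k+2}=-u_k+O(\omega^{-1}). \tag{12}$$

Let $e$ be the first coordinate vector of $\mathbb R^n$, and take $p_0=\eta u_2e$. The regressors of the limiting formation are

$$\varphi_j=\operatorname{col}\{\eta\omega^2u_4e,\ E_jS(p_*+\eta u_2e,\ \eta\omega u_3e)\}.$$

Let $g_0=\operatorname{col}\{0,S(p_*,0)\}/\bar s$, and write $\varphi_j=(g_0^T\varphi_j)g_0+\eta\phi_j$ with $\phi_j\perp g_0$. For fixed $\omega$, as $\eta\to0$,

$$g_0^T\varphi_j\to\bar sE_j,\qquad \phi_j\to\omega^2u_4\,g_a+E_j(\omega u_3\,g_v+u_2\,g_p) \tag{13}$$

uniformly in $t$. Here $g_a=\operatorname{col}\{e,0\}$. The vectors $g_p,g_v$ are the projections onto $g_0^\perp$ of the derivatives of $\operatorname{col}\{0,S\}$ at $(p_*,0)$ in the first position and first velocity coordinates.

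The vectors $g_p,g_v,g_a$ are linearly independent. Otherwise $S$ and those two derivatives would be dependent at $(p_*,0)$. Dividing the $k$th entry of the relation by $s_k$ would then put all centers on a hyperplane.

Let $q$ consist of $z$ and the $g_0$-components of the weight errors, and let $w_k$ stack the remaining components of $\tilde\Theta_k$. Then $\Sigma(\varphi)$ has the form (11), with $A(t,0)=A(t)$ and $\Phi_j=\phi_j\otimes I_n$. By Step 1, Lemma 2 applies.

To compute its matrix $R$, introduce three families of scalar signals,

$$f^1_j=E_ju_2,\qquad f^2_j=E_ju_3,\qquad f^3_j=u_4+E_ju_2 .$$

By (12), $f^3_j=O(\omega^{-1})$ for $j\ne i$. Thus $f^3$ isolates vehicle $i$, even though all vehicles follow the same leader. The limit of $\phi_j$ in (13) equals $P\operatorname{col}\{f_j^1,f_j^2,f_j^3\}$, where

$$P=[\,g_p\ \ g_v\ \ g_a\,]\,G,\qquad G=\begin{bmatrix}1&0&0\\0&\omega&0\\-\omega^2&0&\omega^2\end{bmatrix},\qquad G^{-1}=\begin{bmatrix}1&0&0\\0&\omega^{-1}&0\\1&0&\omega^{-2}\end{bmatrix}.$$

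The form of $G^{-1}$ shows that $\mathsf N=(P^TP)^{-1}$ converges as $\omega\to\infty$, with $\mathsf N_{33}\to c_1>0$.

For periodic scalar families $f,h$, let $Q_h$ be the periodic matrix solution of $\dot Q=AQ+\sum_jh_jB_j$, and set

$$[f,h]=\int_0^T\sum_j\rho_jf_jC_jQ_h\,dt\in\mathbb R^{n\times n}.$$

If $\mathsf B$ is the $3\times3$ block matrix with blocks $\mathsf B_{kl}=[f^k,f^l]$, then

$$R=(P\otimes I_n)\,\mathsf B\,(P^T\otimes I_n). \tag{14}$$

**Step 3: An unstable eigenvalue.** Suppose $f_j=\ddot a_j$ and $h_j=\ddot b_j$, with $a_j,b_j$ smooth and supported in $\mathcal I$. Write $Q_h=\sum_j(\dot b_jB_j+b_jAB_j)+\bar Q$. Then $\bar Q$ is periodic and

$$\dot{\bar Q}=A\bar Q+\sum_jb_j(A^2-\dot A)B_j .$$

By Step 1, both $\bar Q$ and $\dot{\bar Q}$ are $O(\|b\|_\infty)$. The products $C_jB_l$ and $C_jAB_l$ vanish for $j\ne l$, while $C_jB_j=M^{-1}$ and $C_jAB_j=-M^{-1}H_{2,j}M^{-1}$. Integrating the term containing $\bar Q$ by parts gives

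$$[f,h]=\sum_j\int_{\mathcal I}\rho_j\ddot a_j\big(\dot b_jM^{-1}-b_jM^{-1}H_{2,j}M^{-1}\big)dt+O(\|\dot a\|_\infty\|b\|_\infty). \tag{15}$$

The implied constant does not depend on $\omega$.

The first two antiderivatives of $u_{k+2}$ are $\omega^{-1}u_{k+1}$ and $\omega^{-2}u_k$. So (15) applies to $f^1,f^2,f^3$ with error $O(\omega^{-3})$. Put $c_0=\frac12\sum_{j\ne i}\int\rho_j\chi^2dt>0$. By (12) and the Riemann–Lebesgue lemma,

$$\omega\mathsf B_{11}\to0,\qquad\omega\mathsf B_{22}\to0,\qquad\omega\mathsf B_{12}\to c_0M^{-1},\qquad\omega\mathsf B_{21}\to-c_0M^{-1}.$$

The families $f^1,f^2$ vanish at vehicle $i$. At every other vehicle, $f_j^3$ and its two antiderivatives gain a factor $\omega^{-1}$ by (12). Hence

$$\mathsf B_{13},\ \mathsf B_{23},\ \mathsf B_{31},\ \mathsf B_{32}=O(\omega^{-2}),$$

and the vehicles $j\ne i$ contribute $O(\omega^{-3})$ to $\mathsf B_{33}$. For vehicle $i$, use $u_4u_3=\frac1{2\omega}\frac{d}{dt}u_3^2$ and integrate by parts:

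$$\omega^2\mathsf B_{33}=-\tfrac12\Big(\int\dot\rho_iu_3^2\,dt\Big)M^{-1}-\Big(\int\rho_iu_4u_2\,dt\Big)M^{-1}H_{2,i}M^{-1}+O(\omega^{-1}).$$

Therefore

$$\omega^2\mathsf B_{33}\to Z=\tfrac14M^{-1}\Big(\int\chi^2(2\rho_iH_{2,i}-\dot\rho_iM)\,dt\Big)M^{-1}.$$

By (10), the symmetric matrix $Z$ has a negative eigenvalue.

Now multiply the three block rows of $\mathsf B-\ell\omega^{-2}\mathsf N\otimes I_n$ by $\omega$, $\omega$ and $\omega^2$. The blocks $(1,3)$ and $(2,3)$ tend to zero, and the blocks $(3,1)$ and $(3,2)$ stay bounded. The determinant thus converges, locally uniformly in $\ell\in\mathbb C$, to

$$c_0^{2n}(\det M)^{-2}\det(Z-\ell c_1I).$$

By Hurwitz's theorem, for large $\omega$ there are $\ell$ with $\operatorname{Re}\ell<0$ and $v\ne0$ such that $\mathsf Bv=\ell\omega^{-2}(\mathsf N\otimes I_n)v$. By (14), the nonzero vector $(P\mathsf N\otimes I_n)v$ is an eigenvector of $R$ with eigenvalue $\ell\omega^{-2}$. Fix such an $\omega$, and then a small $\eta>0$. By Lemma 2(b), $\Sigma(\varphi)$ has a multiplier of modulus greater than one.

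**Step 4: An actual mission.** This property survives uniformly small changes of the regressors. We may therefore give vehicle $i$ a distant finite offset, and give the others distinct offsets near $p_*$.

The entries of $(x,a)\mapsto\operatorname{col}\{a,S(x)\}$ are linearly independent on every open set. Hence, for each $j$, there are $n+K$ arbitrarily small triples $(p,v,a)$ for which the vectors $\operatorname{col}\{a,S(p_j^*+p,v)\}$ span $\mathbb R^{n+K}$.

Fix $N(n+K)$ disjoint intervals in $(0,T)\setminus\mathcal I$, each with a smooth cutoff equal to one near its midpoint $t_*$. Assign one triple to each interval, and add to $p_0$ the cutoff multiplied by $p+v(t-t_*)+\frac12a(t-t_*)^2$. The change is arbitrarily small in $C^2$. We obtain a smooth periodic mission with two properties:

- **(P1)** The monodromy matrix $\mathcal M$ of $\Sigma(\psi^0)$ has spectral radius greater than one.
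- **(P2)** $\int_0^T\psi_j^0\psi_j^{0T}dt\succ0$ for every $j$.

Part i) applied to each vehicle alone, together with (P2), proves the claim about vehicles that share nothing.

**Step 5: Almost every initial state fails.** Let $\sigma$, $\|\epsilon\|$ and $\|D\epsilon\|$ be at most $\delta\le1$, and consider a solution with $\|z(t)\|\le\delta$ for all large $t$. The constants below are independent of $\delta$, $\sigma$, $\epsilon$ and the solution.

For large $t$, we have $\psi_j=\psi_j^0+O(\delta)$, and the input of (5) is $O(\delta)$. The transition matrix of (5) is $e^{-\sigma(t-s)}\Psi(t,s)$, so (1) gives $\hat\Theta_k-\hat\Theta_l=O(\delta)$ for large $t$. Hence $\dot{\tilde\Theta}_k=-\sigma\tilde\Theta_k+O(\delta)$.

Let $\zeta_j=(\int_0^T\psi_j^0\psi_j^{0T}dt)^{-1}\psi_j^0$. For large integers $r$, the preceding estimates give

$$\int_{rT}^{(r+1)T}\tilde\Theta_j^T\psi_j\zeta_j^T\,dt=\tilde\Theta_j(rT)^T+O(\delta)\big(1+\|\tilde\Theta_j(rT)\|\big).$$

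On the other hand, substituting (4) and integrating the term in $\dot z_{2,j}$ by parts shows that this integral is $O(\delta)$. For small $\delta$, it follows that $\tilde\Theta_j(rT)=O(\delta)$, and the same then holds for every register. So, for all large $r$, the entire error state at time $rT$ lies in a closed ball $\mathcal B$ about zero of radius $O(\delta)$.

Split the state space into the spectral subspace $\mathcal U\ne\{0\}$ of $\mathcal M$ for multipliers outside the closed unit disk and its invariant complement $\mathcal W$. Choose norms on them such that $\mathcal M$ expands $\mathcal U$ by at least $\lambda_2$ and $\mathcal W$ by at most $\lambda_1$, where $1<\lambda_1<\lambda_2$. Use their maximum on the whole space. For small $\delta$, the period map $\mathcal P$ of the nonlinear closed loop is $C^1$ on $\mathcal B$, and $D\mathcal P$ is within $(\lambda_2-\lambda_1)/2$ of $\mathcal M$ in the induced norm.

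Suppose that two distinct orbits of $\mathcal P$ stay in $\mathcal B$, and that the $\mathcal U$-component of their difference is at least as large as the $\mathcal W$-component. By the mean value inequality, this remains true after one step, and the $\mathcal U$-component grows by a factor of at least $(\lambda_1+\lambda_2)/2>1$. Iterating contradicts the boundedness of $\mathcal B$.

The closed set $\Omega$ of points whose orbits stay in $\mathcal B$ therefore meets each translate of $\mathcal U$ at most once. By Fubini's theorem, it has measure zero. Each time-$rT$ map is a $C^1$ diffeomorphism from its open domain onto its image, so the union of the preimages of $\Omega$ also has measure zero. This union contains every initial state with $\limsup\|z\|<\delta$. ∎

#### 3. Proof of Corollary 1

*i)* A nonconstant periodic influence has $\mu_j>0$, so (7) fails for a large $M$ and Theorem 1 ii) applies. Constant influences give $\mu_j=0$, and Theorem 1 i) then applies to every $M$ and all gains.

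*ii)* Here $\rho=\gamma_1\pi$. If $\pi$ is constant, (6) gives $\pi^T\mathcal L=0$. Conversely, a normalized common left null vector satisfies $\bar\pi^T\Psi(t,s)=\bar\pi^T$. Letting $t\to\infty$ gives $\pi(s)=\bar\pi$.

*iii)* Each graph alone is reliable by ii). Let $\mathcal L_1,\mathcal L_2$ be the two Laplacians. The entries of $v^T\mathcal L_k$ sum to zero, and no probability vector $v$ annihilates both matrices. By compactness, there is $c_2>0$ with $\max_{k,j}(v^T\mathcal L_k)_j\ge c_2$ for every probability vector $v$.

At a switching instant, the two one-sided derivatives of $\pi^T$ are $\gamma_2\pi^T\mathcal L_1$ and $\gamma_2\pi^T\mathcal L_2$. Since $\pi_j\le1$, every periodic alternation has $\max_j\mu_j\ge\gamma_2c_2$. Any $M$ with $\gamma_2c_2\overline\lambda(M)>2\max_j\overline\lambda(H_{2,j})$ thus violates (7) for all of them. The failing mission may depend on the dwell times.

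*iv)* The vector $y$ stays positive and $\sum_iy_i=N$. Lemma 1 gives $y_i(t)\ge\alpha N$ for $t\ge T_1$. Hence (8) is an averaging protocol, with $L_{ij}=-\gamma_2a_{ij}y_j/y_i$ for $j\ne i$ and $\Gamma_{ii}=\gamma_1/y_i$. The first equation of (8) reads $\dot y^T=y^TL$, so $y(s)^T=y(t)^T\Psi(t,s)$. Letting $t\to\infty$ gives $\pi=y/N$. Thus $\rho_i=\gamma_1/N$, and Theorem 1 i) applies. ∎

#### 4. Proof of Scalability

Now let $Y_j=\|\tilde\Theta_j\|^2/(2\gamma_1)$, let $V=(V_j)$ and $Y=(Y_j)$, and put $L_\sigma=\gamma_2\mathcal L+\sigma I$. Vector inequalities are entrywise. From (9) and Young's inequality,

$$\dot V\le-\kappa(V-Y)-L_\sigma Y+\Delta\mathbf 1 .$$

The idea is to apply a maximum principle to a time average of $Y$. Define $\dot{\bar Y}=\kappa(Y-\bar Y)$ with $\bar Y(0)=0$, so that $\bar Y\ge0$, and set

$$X=V-\bar Y+\kappa^{-1}L_\sigma\bar Y-\kappa^{-1}\Delta\mathbf 1 .$$

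Because $L_\sigma$ is constant, the terms in $Y$ cancel on differentiation, leaving $\dot X\le-\kappa X$. Hence

$$V\le\bar Y-\kappa^{-1}L_\sigma\bar Y+(\Delta/\kappa+e^{-\kappa t}V^0)\mathbf 1 . \tag{16}$$

Since $Y\le V$, (16) implies $\dot{\bar Y}\le-L_\sigma\bar Y+(\Delta+\kappa e^{-\kappa t}V^0)\mathbf 1$. The matrix $e^{-\gamma_2\mathcal Lt}$ is row stochastic, so

$$\bar Y_j(t)\le\int_0^te^{-\sigma(t-s)}\big(\Delta+\kappa e^{-\kappa s}V^0\big)ds\le\frac\Delta\sigma+(1-e^{-\kappa t})V^0 . \tag{17}$$

In the nominal case, the terms in $\Delta$ are absent. With $d_j=\sum_la_{jl}$, we also have

$$(\bar Y-\kappa^{-1}L_\sigma\bar Y)_j\le\Big(1-\frac{\gamma_2d_j}\kappa\Big)\bar Y_j+\frac{\gamma_2d_j}\kappa\max_l\bar Y_l\le\Lambda\max_l\bar Y_l .$$

Substituting this and (17) into (16) gives the bounds on $V_j(t)$, and hence existence for all time. For $\sigma>0$, the contribution of $V^0$ to the integral in (17) tends to zero, which gives the ultimate bound. ∎

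### B. Analytical Example

Take two non-rotating vehicles with the standard law, $H_{2,j}=hI$ and $H_{1,j}\succ\gamma_2I$. For $0<b\le1$, let $(a_{12},a_{21})=(1+b,1-b)$ during the first half of each period and $(1-b,1+b)$ during the second. If $b<1$, both links are always present. If $b=1$, the vehicles take turns transmitting.

By (6), the variable $u=2\pi_1-1$ satisfies $\dot u=2\gamma_2(u+b)$ on the first half and $\dot u=2\gamma_2(u-b)$ on the second. The periodic solution moves between $-b\vartheta$ and $b\vartheta$, where $\vartheta=\tanh(\gamma_2T/2)$. Since $\dot\pi_1/\pi_1=\dot u/(1+u)$, symmetry gives

$$\mu_1=\mu_2=2\gamma_2\,\frac{b(1+\vartheta)}{1+b\vartheta}\le2\gamma_2 .$$

By Theorem 1, the law is reliable at $M$ if and only if

$$\overline\lambda(M)\le\frac{h}{\gamma_2b}\cdot\frac{1+b\vartheta}{1+\vartheta}.$$

Every imbalance $b>0$ produces a finite critical inertia, although the time-averaged graph is undirected. For $b<1$, slower switching lowers the critical inertia, from $h/(\gamma_2b)$ as $T\to0$ to $h(1+b)/(2\gamma_2b)$ as $T\to\infty$.

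The parameters simulated in [1] have $\gamma_2=1$, $\overline\lambda(M)<34$, $H_{1,j}\succeq720I$ and $H_{2,j}\succeq960I$. They satisfy the inequalities of Theorem 1 i) on these schedules by a wide margin. The obstruction concerns heavy vehicles, soft feedback or fast sharing.

## IV. Conclusions

For the gradient-based formation controller studied here, a periodic linear sharing protocol satisfying Assumption 3 can tolerate every inertia only if each vehicle's influence is constant. For averaging protocols, this is also sufficient in the nominal case, and the growth rates of the influences give the exact critical inertia of non-rotating vehicles once the position gain is large enough. This explains why undirected graphs succeed, shows that slow switching does not compensate for imbalance, and identifies push-sum as a remedy that needs no bound on the inertia. On fixed directed graphs, the error bounds do not depend on the team size.

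The failure theorem is a worst-case statement over missions. It does not assert failure for a prescribed formation or a prescribed initialization of the weights. Necessity for aperiodic protocols, and protocols with delays, resets or nonlinear updates, are not treated here.
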